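# On a Gap in the Convergence Rates of the Conditional Risk of the Nearest Neighbor Classifier with Smooth Densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many terms of the Laplace expansion of the conditional nearest neighbor risk can vanish without all of them vanishing. Let the two class densities be infinitely differentiable, with positive mixture, on an open set $U\subset\mathbb R^d$. We show that there is an integer $N(d)$ with the following property. If the conditional risk approaches its limit at rate $o(m^{-2N(d)/d})$ throughout $U$, then it converges faster than every power of the sample size $m$ on $U$, and exponentially on a dense open subset. For analytic densities, and on the line, the convergence is exponential at every point of $U$. The least such integers satisfy $N(1)=2$, $N(2)=4$ and $d\le N(d)\le(18(d+2))^{2^{d+1}}$. Thus $m^{-4}$ is the exact threshold both on the line and in the plane.

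**Keywords:** Nearest neighbor classification, conditional risk, Laplace's method, weighted mean value property, rings of differential operators, wave equation, Pareto distribution.

## 1 Introduction

Cover and Hart [1] identified the limit $R_\infty$ of the risk $R_m$ of the nearest neighbor rule, and Cover [2] obtained $R_m=R_\infty+O(m^{-2})$ for regular problems on the line. Fukunaga and Hummels [3] computed the term of order $m^{-2/d}$ in dimension $d$. Complete expansions under smoothness and support conditions were given by Psaltis et al. [4] and Snapp and Venkatesh [5]. Rizk [6], [7] applied Laplace's method to the conditional risk $R_m(x)$ for densities with unbounded support. In [7] the coefficient of $m^{-2}$ has the numerator $f_1f_2''f-2f_1f_2f''+f_1''f_2f$, where $f_1,f_2$ are the class densities and $f$ is their mixture. This numerator vanishes identically in all the Pareto and exponential cases tabulated there.

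This suggests a question. The first coefficient can vanish on a whole open set. Can the first ten, or the first thousand, vanish while the next one does not? Equivalently, which rates can the conditional risk have on an open set?

Work on nearest neighbor bias has mostly concerned the first coefficient. Noh et al. [8] choose a metric to reduce it, Okuno and Shimodaira [9] show that smoothness alone does not remove it, and Viel et al. [10] study its analogue for matching estimators.

The results closest to our question come from the theory of mean values. Bose [11], [12] showed that a function with the mean value property for a smooth weight satisfies an infinite system of differential equations. He also showed that finitely many of them suffice if the weight is annihilated by a polynomial in the Laplacian, their number being the degree of that polynomial. Kijowski [13] proved that the whole infinite system suffices for analytic weights. On the line, the corresponding functional equation was solved by Daróczy et al. [14] and by Kiss and Páles [15], whose argument uses only its second and fourth derivatives.

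We show that the vanishing of the coefficients of the risk is Bose's system, and that for every positive smooth weight the system follows from its first $N(d)$ equations, where $N(d)$ depends only on the dimension. We then deduce the exact mean value property for small balls centered in a dense open set, without analyticity. This gives the exponential rate. We also show that $N(2)=4$. For $d\ge3$ we obtain bounds on $N(d)$, but not its value.

## 2 The conditional risk

Let $(X_1,\theta_1),\dots,(X_m,\theta_m)$ and $(X,\theta)$ be independent and identically distributed in $\mathbb R^d\times\{1,2\}$. The classes have probabilities $p_1,p_2>0$ and densities $f_1,f_2$. Put
$$f=p_1f_1+p_2f_2,\qquad \eta=p_1f_1/f .$$
We call the problem *smooth on* a nonempty open set $U$ if $f_1,f_2\in C^\infty(U)$ and $f>0$ on $U$. This is assumed throughout. No condition is placed on the densities outside $U$.

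Let $B(\rho,x)$ be the closed Euclidean ball of radius $\rho$ about $x$, let $\mu_x(\rho)$ be its probability, and let $v_d$ be the volume of the unit ball. For $x\in U$, let $X'$ be the training point nearest to $x$, which is almost surely unique. The conditional risk and its limit are
$$R_m(x)=\eta(x)\big(1-\mathbb E\eta(X')\big)+\big(1-\eta(x)\big)\mathbb E\eta(X'),\qquad R_\infty(x)=2\eta(x)\big(1-\eta(x)\big).$$
Hence
$$R_m(x)-R_\infty(x)=\big(1-2\eta(x)\big)\,b_m(x),\qquad b_m(x)=\mathbb E\eta(X')-\eta(x).\tag{1}$$

The density of $X'$ at $y$ is $m\big(1-\mu_x(|y-x|)\big)^{m-1}f(y)$. Write $M_\rho g(x)$ for the average of $g$ over the sphere of radius $\rho$ about $x$. In polar coordinates,
$$b_m(x)=m\,d\,v_d\int_0^\infty \rho^{d-1}Q(x,\rho)\big(1-\mu_x(\rho)\big)^{m-1}d\rho,\tag{2}$$
where
$$Q(x,\rho)=M_\rho(\eta f)(x)-\eta(x)M_\rho f(x).$$
The range $\rho>r$ contributes at most $P(|X'-x|>r)=(1-\mu_x(r))^m$ in absolute value. In particular, if $Q(x,\rho)=0$ for $0<\rho<r$, then
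$$|R_m(x)-R_\infty(x)|\le\big(1-\mu_x(r)\big)^m\qquad\text{for all } m\ge1.\tag{3}$$

Averaging Taylor's formula over a sphere gives Pizzetti's formula
$$M_\rho g(x)=\sum_{j=0}^k c_j\rho^{2j}\Delta^jg(x)+O(\rho^{2k+2}),\qquad c_j=\frac1{2^jj!\,d(d+2)\cdots(d+2j-2)},$$
with $c_0=1$. Therefore
$$Q(x,\rho)=\sum_{j=1}^kc_jD_j(x)\rho^{2j}+O(\rho^{2k+2}),\tag{4}$$
where
$$D_j=\Delta^j(\eta f)-\eta\,\Delta^jf=\frac{p_1p_2}{f}\big(f_2\Delta^jf_1-f_1\Delta^jf_2\big).\tag{5}$$

Define the *order* $\kappa$ of the problem on $U$ to be the least $j$ such that $D_j$ is not identically zero on $U$. Put $\kappa=\infty$ if there is no such $j$. Let $N(d)$ be the supremum of the finite orders, over all open sets $U\subset\mathbb R^d$ and all problems smooth on $U$.

In Section 3 we show that the order determines the rate, that $N(d)$ is finite, and that infinite order gives (3) on a dense open set. Section 4 contains the examples that bound $N(d)$ from below.

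## 3 Methods

### 3.1 The first nonvanishing term

We begin with the usual Laplace evaluation; compare [4], [5], [7].

**Lemma 3.1.1** *Let $x\in U$ and $k\ge1$, and suppose that $D_j(x)=0$ for $1\le j<k$. Then*
$$\lim_{m\to\infty}m^{2k/d}\big(R_m(x)-R_\infty(x)\big)=\frac{c_k\,\Gamma(1+2k/d)}{(v_df(x))^{2k/d}}\cdot\frac{(1-2\eta(x))D_k(x)}{f(x)}.\tag{6}$$
*If $k=\kappa<\infty$, the right side is not identically zero on $U$.*

**Proof:** Choose $r$ with $B(r,x)\subset U$. The range $\rho>r$ in (2) is exponentially small. For $\rho\le r$ we have $|Q(x,\rho)|\le C\rho^{2k}$ by (4), and $\mu_x(\rho)\ge c\rho^d$ with $c>0$.

Substitute $\rho=m^{-1/d}s$ and multiply by $m^{2k/d}$. For $m\ge2$ the integrand is bounded by a multiple of $s^{d-1+2k}e^{-cs^d/2}$. Dominated convergence gives
$$m^{2k/d}b_m(x)\longrightarrow d\,v_d\,c_kD_k(x)\int_0^\infty s^{d-1+2k}e^{-v_df(x)s^d}ds,$$
and (6) follows from (1).

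If $k=\kappa$, the open set $\{D_k\ne0\}$ is nonempty. By (5), $\eta$ is not constant on it, so it contains a point with $\eta\ne1/2$. ∎

Regard $\eta$ as a multiplication operator and introduce the commutator
$$L=[\Delta,\eta]=2\nabla\eta\cdot\nabla+(\Delta\eta).$$
From (5) we have $D_{j+1}=\Delta D_j+L\Delta^jf$, with $D_0=0$. Consequently
$$D_1=\dots=D_k=0\ \text{ on }U\iff L\Delta^jf=0\ \text{ on }U\ \text{ for }0\le j<k,\tag{7}$$
and in that case $D_{k+1}=L\Delta^kf$. The equations on the right of (7) are those of Bose [12].

### 3.2 A bound for the order

We shall express $L\Delta^k$ through $L,L\Delta,\dots,L\Delta^{k-1}$ for a value of $k$ that does not depend on $\eta$. This requires division by smooth functions, so we first construct a field.

Fix a nonempty open set $V\subset U$. By Zorn's lemma there is a maximal family $\mathcal F$ of nonempty open subsets of $V$ that is closed under finite intersections. By maximality, every open subset of $V$ that meets all members of $\mathcal F$ belongs to $\mathcal F$. Hence, if two open subsets of a member $W$ have union dense in $W$, one of them belongs to $\mathcal F$.

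Let $K$ consist of the smooth real functions defined on members of $\mathcal F$, two functions being identified when they agree on a member. For such a function $a$, either $\{a\ne0\}$ or the interior of $\{a=0\}$ belongs to $\mathcal F$. Thus $K$ is a field, with commuting derivations $\partial_1,\dots,\partial_d$. Every identity between differential operators over $K$ holds, with smooth coefficients, on some nonempty open subset of $V$.

We use three standard facts [16]:

- If $R$ is a left and right Noetherian domain with a derivation $\delta$, then so is the ring $R[y;\delta]$ defined by $ya=ay+\delta(a)$.
- Such a domain has a skew field of left and right fractions.
- Over a skew field, the left row rank of a matrix equals its right column rank.

The next lemma adapts Hermann's method [17] for polynomial rings. Replacing determinants by a dimension count is a known device for differential operators; see Grigoriev [18]. We include a proof of the version we need.

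**Lemma 3.2.1** *Let $K$ be a field of characteristic zero with $n\ge1$ commuting derivations, and let $\mathcal A_n=K[\partial_1,\dots,\partial_n]$ be the ring of formal differential operators. Let $w_1,\dots,w_s\in\mathcal A_n^{\,r}$ be rows whose entries have order at most $e$, where $r,e\ge1$. Then the left module of relations*
$$\Big\{(P_1,\dots,P_s):\ \sum_i P_iw_i=0\Big\}$$
*is generated by relations of order at most $(6ner)^{2^{n-1}}$.*

**Proof:** First, we reduce to full rank. If a column of the matrix $(w_i)$ has a nonzero coefficient in a right linear dependence among the columns, its equation follows from the others, because $\mathcal A_n$ is a domain. Delete such columns one at a time. If none remains, the unit vectors generate the relations. Otherwise we may assume that the matrix has rank $r$ and that $w_1,\dots,w_r$ are left independent.

Second, we construct relations of small order. Put $\ell=2ner$ and $T=6ner$. The operators of order at most $\ell$ have dimension $\binom{\ell+n}{n}$ over $K$, on either side, and
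$$\binom{\ell+e+n}{n}\Big/\binom{\ell+n}{n}\le\exp(ne/\ell)<1+\frac1r .$$
So a homogeneous system with at most $r$ equations, more unknowns than equations, and coefficients of order at most $e$ has a nonzero solution of order at most $\ell$. This holds with all unknowns on the left or all on the right. We obtain:

- for each $j>r$, a relation among $w_1,\dots,w_r,w_j$ of order at most $\ell$, whose coefficient $G_j$ at $w_j$ is necessarily nonzero;
- for each $i\le r$, a nonzero column $\gamma_i$ of order at most $\ell$ with $w_l\gamma_i=0$ for $l\le r$, $l\ne i$. Since the rank is $r$, we have $w_i\gamma_i\ne0$.

Third, we bound the degree in $\partial_n$, written $\deg$. After an invertible rational linear change of the derivations, the coefficient of $\partial_n^{\operatorname{ord}G_j}$ in every $G_j$ is a nonzero element of $K$. Dividing by the $G_j$, we can subtract left multiples of the relations just constructed from any relation and arrange that $\deg P_j<\ell$ for $j>r$. For $i\le r$ we then have
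$$P_i(w_i\gamma_i)=-\sum_{j>r}P_jw_j\gamma_i .$$
Degrees add under multiplication, so $\deg P_i<2\ell+e$.

Finally, write $P_i=\sum_{a<2\ell+e}P_{ia}\partial_n^a$ with $P_{ia}\in\mathcal A_{n-1}$. The reduced relations are the relations over $\mathcal A_{n-1}$ among the vectors $\partial_n^aw_i$. Expanded in powers of $\partial_n$, these vectors have $r'=r(2\ell+2e)\le rT$ entries in $\mathcal A_{n-1}$, each of order at most $e$.

For $n=1$ the coefficients $P_{ia}$ lie in $K$, and the generators have order at most $2\ell+e\le T$. For $n\ge2$ we have $6(n-1)er'\le\frac{n-1}{n}T^2$. By induction the generators have order at most
$$\tfrac{n-1}{n}T^{2^{n-1}}+T\le T^{2^{n-1}}.\qquad∎$$

**Theorem 3.2.2** *For every $d\ge1$,*
$$N(d)\le\Lambda_d:=\big(18(d+2)\big)^{2^{d+1}}.$$

**Proof:** Fix $V$ and construct $K$ as above. Put $\mathcal A=\mathcal A_d$ and
$$I_k=\sum_{j<k}\mathcal A\,L\Delta^j .$$
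We claim that
$$L\Delta^k\in I_k\qquad\text{for all }k\ge\Lambda_d.\tag{8}$$

Adjoin central indeterminates $\sigma,\tau$. The ring $\mathcal B=\mathcal A[\sigma,\tau]$ has the form $\mathcal A_{d+2}$, the two new derivations being zero on $K$. Consider the left ideal
$$J=\{P\in\mathcal B:\ PL\in\mathcal B(\tau-\sigma\Delta)\}.$$
Apply Lemma 3.2.1 to the two elements $L$ and $\tau-\sigma\Delta$, with $n=d+2$, $r=1$ and $e=3$. It shows that $J$ is generated by elements of order at most $\Lambda_d$. The ideal $J$ is homogeneous for the total degree in $(\sigma,\tau)$. It therefore has homogeneous generators $P^{(i)}$ of degrees $k_i\le\Lambda_d$.

Let $P=\sum_{j=0}^kA_j\sigma^{k-j}\tau^j$ with $A_j\in\mathcal A$. Modulo $\mathcal B(\tau-\sigma\Delta)$,
$$PL\equiv\sigma^k\sum_{j=0}^kA_jL\Delta^j .$$
Every nonzero element of $\mathcal B(\tau-\sigma\Delta)$ involves $\tau$. Hence
$$P\in J\iff\sum_{j=0}^kA_jL\Delta^j=0.\tag{9}$$

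Let $P\mapsto\bar P$ be the homomorphism $\mathcal B\to\mathcal A$ that sets $\sigma=0$ and $\tau=1$. Since $\mathcal A$ is Noetherian, $L\Delta^{k_0}\in I_{k_0}$ for some $k_0$. By (9), some $P\in J$ has $\bar P=1$. Expressing $P$ through the generators gives
$$1=\sum_iC_i\bar P^{(i)},\qquad C_i\in\mathcal A .$$
By (9) again, $\bar P^{(i)}L\Delta^{k_i}\in I_{k_i}$. For $k\ge\Lambda_d$, multiplication on the right by $\Delta^{k-k_i}$ gives $\bar P^{(i)}L\Delta^k\in I_k$. Multiplying on the left by $C_i$ and summing proves (8). (The shift from $k_i$ to $k$ is analogous to the monotonicity of colon ideals used by Novikov and Yakovenko [19].)

Now let $k\ge\Lambda_d$ and suppose that $L\Delta^jf=0$ on $U$ for all $j<k$. By (8), $L\Delta^kf=0$ on a nonempty open subset of $V$. Since $V$ was arbitrary, continuity gives $L\Delta^kf=0$ on $U$. By induction and (7), any order exceeding $\Lambda_d$ is infinite. ∎

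### 3.3 Exponential convergence

If $\kappa=\infty$, the Taylor series of $Q(x,\cdot)$ at zero vanishes. For densities that are not analytic, this alone does not show that $Q(x,\cdot)$ vanishes near zero. We obtain that conclusion from the wave equation.

**Lemma 3.3.1** *If $\kappa=\infty$, there is a dense open set $G\subset U$ such that every $x_0\in G$ has a radius $r>0$ with $Q(x_0,\rho)=0$ for $0<\rho<r$.*

**Proof:** Put $L_1=L$ and $L_{j+1}=[\Delta,L_j]$. The operator $L_j$ has order at most $j$, and
$$L_{j+1}=\sum_{i=0}^j(-1)^i\binom ji\Delta^{j-i}L\Delta^i .$$
By (7), $L_jf=0$ on $U$ for every $j$.

First, we find a relation among the $L_j$ with controlled orders. Fix a nonempty open set $V\subset U$ and form $K$ and $\mathcal A$ as before. For a central indeterminate $h$, consider the subring
$$\bigoplus_{j\ge0}\{P\in\mathcal A:\operatorname{ord}P\le j\}\,h^j$$
of $\mathcal A[h]$. It arises from $K[h]$ by successively adjoining $h\partial_1,\dots,h\partial_d$, so it is Noetherian. For some $k\ge1$, the element $L_{k+1}h^{k+1}$ therefore lies in the left ideal generated by $L_1h,\dots,L_kh^k$. Comparing coefficients of $h^{k+1}$ gives
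$$L_{k+1}=\sum_{j=1}^kP_jL_j,\qquad\operatorname{ord}P_j\le k+1-j.\tag{10}$$
This holds with smooth coefficients on a nonempty open set $W\subset V$. Let $G$ be the union of these sets $W$ as $V$ varies. It is open and dense in $U$.

Second, we prove an energy estimate. Take $B(r,x_0)\subset W$ and choose $\chi\in C_c^\infty(W)$ equal to one near this ball. Write $\Box=\partial_t^2-\Delta$, and let $g$ solve
$$\Box g=0,\qquad g(0,\cdot)=\chi f,\qquad\partial_tg(0,\cdot)=0 .$$
The functions $g_j=L_jg$ have zero Cauchy data near the ball, and
$$\Box g_j=-g_{j+1}.\tag{11}$$

For a smooth function $v$ and $0\le t<r$, put $B_t=B(r-t,x_0)$ and
$$e[v](t)=\int_{B_t}\big(v_t^2+|\nabla v|^2+v^2\big)\,dx .$$
On differentiating and integrating by parts, the boundary integrand is $2v_t\partial_\nu v-v_t^2-|\nabla v|^2-v^2\le0$. Hence
$$e[v]'\le2\int_{B_t}v_t(\Box v+v)\,dx\le2e[v]+\int_{B_t}(\Box v)^2dx.\tag{12}$$
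Define, with spatial multi-indices $\alpha$,
$$\mathcal E(t)=\sum_{j=1}^k\ \sum_{|\alpha|\le k-j}e[\partial^\alpha g_j](t).$$
For each $j\le k$, this bounds the squared $L^2(B_t)$ norm of every spatial derivative of $g_j$ of order at most $k+1-j$.

By (11), the source terms in (12) are $-\partial^\alpha g_{j+1}$ with $|\alpha|\le k-j$. For $j<k$ their squared norms are bounded by $\mathcal E$. For $j=k$ we have $\alpha=0$, and (10) gives $g_{k+1}=\sum_jP_jg_j$. By the bound on $\operatorname{ord}P_j$, its squared norm is at most a constant times $\mathcal E$. Thus $\mathcal E'\le C\mathcal E$. Since $\mathcal E(0)=0$, we conclude that $g_1=0$ in the cone $\{0\le t<r,\ x\in B_t\}$.

Third, we return to spherical means. Let $z$ solve the wave equation with Cauchy data $(\phi,0)$, where $\phi=(\eta-\eta(x_0))\chi f$. In the cone,
$$\Box\big((\eta-\eta(x_0))g\big)=-g_1=0 .$$
Applying (12) to the difference shows that $z=(\eta-\eta(x_0))g$ there. Since $z$ is even in $t$, we get $z(t,x_0)=0$ for $|t|<r$.

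If $\omega$ is uniform on the unit sphere, then $\mathbb Ee^{i\rho\omega\cdot\xi}=\mathbb E\cos(\rho\omega_1|\xi|)$. Also $\hat z(t,\xi)=\cos(t|\xi|)\hat\phi(\xi)$. Fourier inversion now gives, for $\rho<r$,
$$Q(x_0,\rho)=M_\rho\phi(x_0)=\mathbb E\,z(\rho\omega_1,x_0)=0.\qquad∎$$

We can now state the main result.

**Theorem 3.3.2** *Let the problem be smooth on $U\subset\mathbb R^d$. Exactly one of the following holds.*

*(a) There is an integer $\kappa$ with $1\le\kappa\le N(d)\le\Lambda_d$ such that $m^{2\kappa/d}(R_m(x)-R_\infty(x))$ converges at every $x\in U$, and the limit is not identically zero.*

*(b) For every $x\in U$ and every $s>0$, we have $R_m(x)-R_\infty(x)=o(m^{-s})$. Moreover, every $x$ in a dense open subset of $U$ has a radius $r>0$ such that*
$$|R_m(x)-R_\infty(x)|\le\big(1-\mu_x(r)\big)^m\qquad\text{for all }m\ge1 .$$

*In particular, (b) holds if $R_m(x)-R_\infty(x)=o(m^{-2N(d)/d})$ at every $x\in U$. If (b) holds and $f_1,f_2$ are analytic on $U$, the exponential bound is valid whenever $B(r,x)\subset U$.*

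**Proof:** If the order is finite, Lemma 3.1.1 and Theorem 3.2.2 give (a). If it is infinite, Lemma 3.1.1 applies with every $k$ and gives the first assertion of (b). The second follows from Lemma 3.3.1 and (3). The two cases plainly exclude each other.

If the densities are analytic and $B(r,x)\subset U$, the even extension of $Q(x,\cdot)$ is analytic on $(-r,r)$. In case (b) its Taylor series at zero vanishes, so $Q(x,\cdot)=0$ on that interval, as in [13]. Now apply (3). ∎

### 3.4 The line and the plane

Suppose that $D_1=Lf=0$, and put $q_j=\Delta^jf/f$. The product rule gives
$$L\Delta^jf=L(q_jf)=2f\,\nabla\eta\cdot\nabla q_j.\tag{13}$$
We also use the identity, valid for every smooth problem,
$$fD_1=\operatorname{div}(f^2\nabla\eta).\tag{14}$$

**Theorem 3.4.1** *We have $N(1)\le2$ and $N(2)\le4$. Hence, for a problem smooth on $U$ with $d\le2$, the condition $R_m(x)-R_\infty(x)=o(m^{-4})$ throughout $U$ implies case (b) of Theorem 3.3.2.*

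*If $U$ is an interval, case (b) holds exactly when $\eta$ is constant on $U$, or $f_1''=\lambda f_1$ and $f_2''=\lambda f_2$ on $U$ for one constant $\lambda$. In both situations (3) holds whenever $B(r,x)\subset U$.*

**Proof:** The calculation for $d=1$ is essentially that of [15]. Let $D_1=D_2=0$ on an interval. By (14), $f^2\eta'$ is constant. If this constant is zero, then $\eta$ is constant and $Q(x,\rho)=0$ for balls in $U$. Otherwise $\eta'$ has no zeros, and (13) gives $f''=\lambda f$ for a constant $\lambda$. The equation $D_1=0$ then gives $(\eta f)''=\lambda\eta f$, so $f_i''=\lambda f_i$ for $i=1,2$. Conversely, such densities are analytic, and all $D_j$ vanish by (5). This proves the assertions for $d=1$.

Let $d=2$ and $D_1=\dots=D_4=0$. Call a function $\phi$ *invariant* if $\nabla\eta\cdot\nabla\phi=0$. By (7) and (13), the functions $q=q_1$, $q_2$ and $q_3$ are invariant. We must show that all $q_j$ are invariant. By continuity it suffices to show this on some nonempty open subset of an arbitrary nonempty open set $V\subset U$. We may therefore shrink $V$ freely.

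If $\eta$ is constant on an open subset, there is nothing to prove. If $q$ is constant on an open subset, then $q_j=q^j$ is constant there. Otherwise shrink $V$ so that $\nabla\eta$ and $\nabla q$ have no zeros. They are orthogonal, so we may take $V$ to be a rectangle in the coordinates $(\eta,q)$. The invariant functions on $V$ are then exactly the functions of $q$.

Let $A\phi=f^{-1}\Delta(f\phi)$, so that $q_{j+1}=Aq_j$. For a smooth function $\Phi$ of one variable, the chain rule gives
$$A\,\Phi(q)=|\nabla q|^2\Phi''(q)+(q_2-q^2)\Phi'(q)+q\,\Phi(q).\tag{15}$$
Write $q_2=\Psi(q)$. Since $q_3=A\Psi(q)$ is invariant, so is $|\nabla q|^2\Psi''(q)$. After shrinking once more, one of two cases occurs.

(i) $\Psi''(q)$ has no zeros. Then $|\nabla q|^2$ is invariant. By (15), $A$ preserves invariant functions, so every $q_j$ is invariant.

(ii) $\Psi''(q)$ vanishes identically. Then $\Delta^2f=a\Delta f+bf$ with constants $a,b$. Every $\Delta^jf$ is a constant linear combination of $f$ and $\Delta f$, so every $q_j$ is an affine function of $q$. ∎

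### 3.5 Unbounded supports

On a half-line, which is the setting of [7], the first coefficient can vanish throughout only in the trivial way. The same is true on $\mathbb R^d$ when $f$ is square integrable.

**Theorem 3.5.1** *Let the problem be smooth on $U$. Suppose that $U$ is an unbounded interval, or that $U=\mathbb R^d$ and $\int f^2<\infty$. Then either $\kappa=1$ or $\eta$ is constant on $U$.*

**Proof:** Assume $D_1=0$. On an interval, (14) gives $\eta'=c/f^2$. Since $f$ is integrable and $U$ has infinite length, $\int_Uf^{-2}=\infty$. As $\eta$ is bounded, $c=0$.

On $\mathbb R^d$ we use the standard cutoff argument; compare [20]. Let $\chi$ be smooth, compactly supported and equal to one on $B(R,0)$, with $|\nabla\chi|\le1/R$. Multiply (14) by $\chi^2\eta$ and integrate by parts. The Cauchy–Schwarz inequality gives
$$\int\chi^2f^2|\nabla\eta|^2\le4\int f^2\eta^2|\nabla\chi|^2\le\frac4{R^2}\int f^2 .$$
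Letting $R\to\infty$ shows that $\nabla\eta=0$. ∎

## 4 Results and discussion

The hypothesis of Theorem 3.3.2 cannot be imposed at just one point. If $f$ is constant and $\eta(x)=1/4+|x|^{2k}$ near the origin, then (6) gives the exact rate $m^{-2k/d}$ at the origin, for any $k$.

Also, case (b) contains problems with nonconstant $\eta$ that are not analytic. For $d\ge2$, take $\eta=x_1$ on the unit cube and let $f$ be any positive smooth density on the cube that does not depend on $x_1$. Then $L=2\partial_1$ annihilates every $\Delta^jf$.

We now treat the distributions of [7], and then construct problems of high finite order.

**Example 4.1: (Pareto and exponential distributions)**

Let $f_i(x)=\alpha_i\beta_i^{\alpha_i}x^{-\alpha_i-1}$ for $x\ge\beta_i$, and put $\beta=\max(\beta_1,\beta_2)$. For $x>\beta$, (5) and (6) give
$$m^2\big(R_m(x)-R_\infty(x)\big)\longrightarrow(\alpha_1-\alpha_2)(\alpha_1+\alpha_2+3)\,\frac{\eta(1-\eta)(1-2\eta)}{4x^2f^2}.$$
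For exponential densities with rates $\lambda_1,\lambda_2$ and $x>0$, the limit is
$$(\lambda_1^2-\lambda_2^2)\,\frac{\eta(1-\eta)(1-2\eta)}{4f^2}.$$
These agree with the coefficient in [7]. When the shapes or the rates are equal, $\eta$ is constant on the half-line and (3) applies. These are the two alternatives of Theorem 3.5.1.

**Example 4.2: (The rate $m^{-4}$ on the line)**

Let $f_1$ be the Pareto density with shape $\alpha$ and scale $1$. Let $f_2$ be proportional to $x^{\alpha+2}$ on $U=(1,2)$ and zero elsewhere. On $U$,
$$\frac{f_1''}{f_1}=\frac{f_2''}{f_2}=q=\frac{(\alpha+1)(\alpha+2)}{x^2}.$$
Thus $D_1=0$, and $D_2=2f\eta'q'$ by (13). From (6),
$$m^4\big(R_m(x)-R_\infty(x)\big)\longrightarrow\frac{(1-2\eta)\eta'q'}{8f^4}.$$
Since $\eta'<0$ and $q'<0$, the limit has at most one zero in $U$. The order is $2$.

**Example 4.3: (The rate $m^{-4}$ in the plane)**

On $U=(0,1)^2$ take $p_1=p_2=1/2$ and
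$$f_{1,2}(x,y)=c\,\frac{\sqrt{xy}}{x^2+y^2}\,\big(1\pm(x^4-y^4)\big),$$
with both densities zero outside $U$. They are positive and integrable on $U$. By the symmetry $x\leftrightarrow y$, one constant $c$ normalizes both.

Put $\delta=xy$ and $s=x^2+y^2$. Then $f=c\,\delta^{1/2}s^{-1}$, $\eta=(1+x^4-y^4)/2$ and
$$L=4(x^3\partial_x-y^3\partial_y)+6(x^2-y^2).$$
For real $a,b$, differentiation gives
$$\Delta(\delta^as^b)=a(a-1)\delta^{a-2}s^{b+1}+4b(2a+b)\delta^as^{b-1},\tag{16}$$
$$L(\delta^as^b)=2(2a+4b+3)(x^2-y^2)\,\delta^as^b.\tag{17}$$
From (16),
$$\Delta f=-\frac c4\,\delta^{-3/2},\qquad\Delta^2f=-\frac{15c}{16}\,\delta^{-7/2}s,\qquad\Delta^3f=-\frac{945c}{64}\,\delta^{-11/2}s^2+\frac{45c}{2}\,\delta^{-7/2}.$$
The factor $2a+4b+3$ in (17) vanishes for $f$ and for every term displayed here except the last. Therefore $D_1=D_2=D_3=0$, while
$$D_4=L\Delta^3f=-180\,f\,\frac{x^4-y^4}{(xy)^4}.$$
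The order is $4$. Since $c_4\Gamma(5)=1/6144$ for $d=2$, formula (6) gives
$$m^4\big(R_m(x,y)-R_\infty(x,y)\big)\longrightarrow\frac{15}{512}\,\frac{(x^4-y^4)^2}{\big(\pi xy\,f(x,y)\big)^4}.$$

**Example 4.4: (The rate $m^{-2}$ in every dimension)**

Let $U=(-1,1)^d$, $\zeta=e^{2\pi i/d}$, $z_l=x_l^2$ and $u=x_1\cdots x_d$. Put
$$H(z)=2+\operatorname{Re}\Big[\Big(\frac1d\sum_{l=1}^d\zeta^lz_l\Big)^d\Big].$$
Take $p_1=p_2=1/2$ and $f_{1,2}=c\,H(z)(1\pm u)$ on $U$, with both densities zero elsewhere. They are positive polynomials on $U$. Since $u$ is odd in $x_1$, one constant $c$ normalizes both. We have $f=cH$ and $\eta=(1+u)/2$.

Write $S_j=\sum_l\partial_{z_l}^{\,j}$. On functions of $z$,
$$\Delta=\sum_l\big(4z_l\partial_{z_l}^2+2\partial_{z_l}\big),\qquad L=2uS_1,\qquad[S_j,\Delta]=4jS_{j+1}.$$
By induction,
$$S_1\Delta^j=\sum_{i=0}^j\binom ji4^i\,i!\,\Delta^{j-i}S_{i+1}.\tag{18}$$
The sum $\sum_l\zeta^{lj}$ is zero for $1\le j<d$ and equals $d$ for $j=d$. Hence $S_jH=0$ for $1\le j<d$, and $S_dH$ is a positive constant.

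By (7) and (18), $D_j=0$ for $j<d$, and $D_d$ is a positive multiple of $u$. The order is $d$. By (6), the conditional risk converges at the exact rate $m^{-2}$ at every point of $U$ with $u\ne0$.

**Corollary 4.5** *The orders of smooth problems in dimension $d$ are exactly $1,2,\dots,N(d)$ and $\infty$. Moreover,*
$$N(1)=2,\qquad N(2)=4,\qquad d\le N(d)\le\big(18(d+2)\big)^{2^{d+1}}.$$

**Proof:** The values and bounds follow from Theorems 3.2.2 and 3.4.1 and Examples 4.2–4.4. Infinite order occurs when $\eta$ is constant.

It remains to show that a finite order $\kappa\ge2$ can be lowered by one. Choose an open ball with compact closure in $U$ on which $D_\kappa\ne0$. Keep $\eta$, and replace $f$ by a normalized multiple of $f+\varepsilon\Delta f$ on the ball and by zero elsewhere. For small $\varepsilon>0$ this defines a problem smooth on the ball. There,
$$L\Delta^j(f+\varepsilon\Delta f)=0\quad(0\le j<\kappa-2),\qquad L\Delta^{\kappa-2}(f+\varepsilon\Delta f)=\varepsilon D_\kappa .$$
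By (7), the new problem has order $\kappa-1$. ∎

## 5 Conclusions

For densities that are smooth with positive mixture on an open set, the conditional risk has only finitely many possible polynomial rates on that set in each dimension (Table 1). Anything faster is exponential on a dense open subset, and at every point if the densities are analytic or $d=1$. The fastest polynomial rate is $m^{-4}$ both on the line and in the plane.

These results concern the conditional risk. The unconditional risk also receives contributions from the boundary and the tails, which are not estimated here.

Two questions remain open. The first is the growth of $N(d)$, for which our bounds are far apart; the threshold would be $m^{-4}$ in every dimension exactly if $N(d)=2d$. The second is whether, for $d\ge2$ and densities that are not analytic, the dense open set in Theorem 3.3.2 can always be taken to be all of $U$.

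## Tables

Table 1: The polynomial rates that occur in case (a) of Theorem 3.3.2.

| Dimension | $N(d)$ | Rates |
|---|---|---|
| $d=1$ | $2$ | $m^{-2},\ m^{-4}$ |
| $d=2$ | $4$ | $m^{-1},\ m^{-2},\ m^{-3},\ m^{-4}$ |
| $d\ge3$ | between $d$ and $\Lambda_d$ | $m^{-2k/d}$ for $1\le k\le N(d)$ |
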